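# The Oracle Complexity of Low Rank plus Sparse Recovery under Separate Restricted Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the appropriate restricted isometry property (RIP), a sparse matrix or a low rank matrix can be recovered to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ applications of the measurement operator and its adjoint. We show that this fails for their sum. Consider noiseless measurements of an incoherent $n\times n$ matrix of rank $k$ plus $s$ outliers at uniformly random positions, where $k^3\ll s\ll n/(k\log^4n)$. Suppose the operator satisfies both rank-RIP and sparse-RIP with a fixed constant $\delta\le1/10$. In the worst case over the operator and the low rank part, every randomized algorithm needs $\Omega(\delta^4s)$ applications to estimate that part with relative error below $0.99$. Hence no choice of momentum, memory or projections gives a dimension-free linear rate under these hypotheses. The order in $s$ is sharp: when $\delta$ is below an absolute constant, an exhaustive search method recovers both parts with high probability from $6s+2\log_2(1/\epsilon)+16$ applications.

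## I. Introduction

Algorithms that split compressive measurements into a low rank part and a sparse part are usually assembled from a solver for each part. It is natural to expect the combined method to inherit their speed when the operator suits both solvers. We test this expectation on the following task.

**Problem.** *Let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^p$ be linear and let $y=\mathcal A(L^*+M^*)$, where $L^*$ has rank at most $k$ and $M^*$ has at most $s$ nonzero entries. Given $y$ and black-box access to $\mathcal A$ and $\mathcal A^*$, find $\widehat L,\widehat M$ such that*
$$\|\widehat L-L^*\|+\|\widehat M-M^*\|\le\epsilon\,(\|L^*\|+\|M^*\|).\tag{1}$$

A *call* is one exact application of $\mathcal A$ or $\mathcal A^*$ to an arbitrary, adaptively chosen input. We count only calls. An algorithm may be any measurable randomized procedure, with unlimited time and memory.

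### A. One component at a time

We say that $\mathcal A$ satisfies $\mathrm{RIP}(k,s,\delta)$ if
$$\big|\|\mathcal AX\|^2-\|X\|^2\big|\le\delta\|X\|^2$$
for all $X$ of rank at most $4k$ and for all $X$ with at most $4s$ nonzero entries. Nothing is required of sums of the two types. For small $\delta$, iterative hard thresholding [3] solves the case $L^*=0$ and singular value projection [4] solves the case $M^*=0$. Each uses $O(\log(1/\epsilon))$ calls.

### B. Both components together

Following robust PCA [5], we take $L^*$ incoherent and the support of $M^*$ uniformly random. SpaRCS [2] and Matrix ALPS [1] were proposed for this setting and for arbitrary operators with both RIPs. Their analyses bound the interaction between the two parts through a lemma about random supports. Kyrillidis and Cevher [1] point out that they cannot show that the iterates keep the properties this lemma needs. Their Theorem 2 states a dimension-free linear rate from the two separate constants, while its proof also uses a joint constant.

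Other guarantees control the interaction by assumption. Wright et al. [6] take a random operator independent of the signal. Zhang, Wang and Gu [7] add a structural Lipschitz gradient condition, and Tanner and Vary [8] require a joint RIP on low rank plus sparse matrices. These results leave open whether a better algorithm could manage with the separate properties alone.

### C. Contributions

For fixed small $\delta$, incoherence $O(\log n)$ and $k^3\ll s\ll n/(k\log^4n)$, we determine the number of calls up to a constant factor.

- Every algorithm needs $\Omega(\delta^4s)$ calls in the worst case over $(\mathcal A,L^*)$, even though the outliers have random positions and signs, independent of that pair (Theorem 1). The hard operators have only $O(kn/\delta^2)$ rows.
- For $\delta$ below an absolute constant, $O(s+\log(1/\epsilon))$ calls suffice (Theorem 2). The obstruction is therefore one of speed and not of identifiability. This algorithm does not run in polynomial time.

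The closest lower bound technique is that of Simchowitz, El Alaoui and Recht [9], from whom we take the orthonormalization of queries and the truncation of likelihood ratios. Their bound for rank-one PCA is logarithmic in the dimension. Our instance hides a three-way structure, as in tensor PCA [10], for which vector contraction queries are studied in [11]. Here arbitrary matrices may be queried and the planted structure is an exact kernel vector, so the likelihood is singular. Lemmas 2–4 address these two features.

Section II builds the hard instance. Section III gives the lower bound and Section IV the matching algorithm. Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm. The operator, nuclear and entrywise maximum norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. We write $\|X\|_{(r)}$ for the Frobenius norm of the best rank-$r$ approximation of $X$. $P_{\mathcal V}$ and $P_{\mathcal V}^\perp$ project onto a subspace, or a set of entries, and onto its complement. The matrix $e_\omega$ has a single one in position $\omega$. The set $\mathbb L_\mu$ consists of the matrices of rank at most $k$ whose row and column space projectors have all diagonal entries at most $\mu k/n$. The density of $N(0,\nu I)$ on the relevant space is $\varphi_\nu$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

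## II. The Hard Instance

Fix $\delta\in(0,1/10]$ and assume
$$K_\delta k^3\le s\le\frac{n}{K_\delta\,k\log^4n}.\tag{2}$$
We write $o(1)$ for a quantity that can be made arbitrarily small by enlarging $K_\delta$. With absolute constants $C_0$ (large) and $c_0,c_1$ (small), set
$$d=\lfloor n/2\rfloor,\quad p=\lceil C_0kn/\delta^2\rceil,\quad a=c_0dk,\quad\alpha=a/p,$$
$$t=\lfloor\alpha s/64\rfloor,\quad Q=\lfloor c_1\alpha t\rfloor,\quad\beta=\frac{Q}{p\log^2Q}.$$
Then $t\asymp\delta^2s$ and $Q\asymp\delta^4s$, and (2) gives
$$k^2\log^2Q=o(Q),\qquad kQ\log^4Q=o(d).\tag{3}$$

Let $\mathcal R$ be the top left $d\times d$ block. Draw the following objects independently.

1. $L=UV^T/\sqrt k$, placed in $\mathcal R$. The factors $U,V\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries, conditioned on $\|U\|_{\rm op},\|V\|_{\rm op}\le3$. Call this law $\pi$. The conditioning event has probability $1-o(1)$.
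2. A matrix $x$ with random signs $\pm t^{-1/2}$ on a uniform $t$-subset $T$ of $\mathcal R^c$.
3. A matrix $M^*$ with random signs $\pm t^{-1/2}$ on a uniform $s$-subset $\Omega$ of all $n^2$ positions.
4. An operator $\Gamma:\mathbb R^{n\times n}\to\mathbb R^p$ with independent $N(0,1)$ entries. Its restrictions to $\mathcal R$ and $\mathcal R^c$ are $G$ and $\Phi$.

Viewing $L$ as a vector, define
$$g=\Phi x,\qquad B=G+\frac{(g-GL)L^T}{\|L\|^2},\qquad\sqrt p\,\mathcal AX=BP_{\mathcal R}X+\Phi P_{\mathcal R^c}X,\tag{4}$$
and put $L^*=L$. Note that $M^*$ is independent of $(\mathcal A,L^*)$.

By construction $\mathcal AL=\mathcal Ax$, so $y=\mathcal Az$ with $z=M^*+x$. The data thus have a purely sparse explanation with slightly too many entries. An algorithm must discover that $t$ of these entries stand for a low rank matrix.

**Lemma 1** (Isometry and incoherence). *With probability $1-o(1)$, $L$ has rank $k$, $\|L\|=1+o(1)$, $L\in\mathbb L_{C\log n}$, and $\mathcal A$ satisfies $\mathrm{RIP}(k,s,\delta)$. Moreover,*
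$$\big|\|\mathcal A(D+N)\|^2-\|D+N\|^2\big|\le\delta(\|D\|+\|N\|)^2\tag{5}$$
*whenever $D$ has rank at most $4k$ and $N$ has at most $\delta^2t/100$ nonzero entries.*

So the operator even has a joint isometry property, at a sparsity level that is a constant fraction of $s$.

## III. Limits on Convergence Guarantees

**Theorem 1.** *For each $\delta\in(0,1/10]$ there is $K_\delta$ such that the following holds under (2). For every randomized algorithm making at most $c\delta^4s$ calls, there exist*

- *an operator $\mathcal A$ satisfying $\mathrm{RIP}(k,s,\delta)$, with $p\le Ckn/\delta^2$, and*
- *a rank-$k$ matrix $L^*\in\mathbb L_{C\log n}$ with $1/2\le\|L^*\|\le2$,*

*with this property. If $M^*$ has a uniformly random support of size $s$ and independent entries $\pm t^{-1/2}$, so that $\|M^*\|\le C/\delta$, then*
$$\Pr\big(\|\widehat L-L^*\|\ge0.99\,\|L^*\|\big)\ge0.9 .$$

SpaRCS with an iterative inner solver and Matrix ALPS access the operator through calls, and an iteration of Matrix ALPS uses a bounded number of them. Suppose any method with boundedly many calls per iteration guarantees relative error $O(\rho^i)$ after $i$ iterations. Theorem 1 forces $1-\rho=O(1/s)$, with a constant depending on $\delta$. In particular, the joint constant in the proof of [1, Theorem 2] cannot be dropped, for that algorithm or any other. Theorem 1 of [1] assumes a joint constant explicitly and is not contradicted.

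We now describe the steps of the proof.

### A. Reduction to a hidden block

Let $S=\operatorname{supp}(z)\cap\mathcal R^c$. With probability $1-o(1)$,
$$|\operatorname{supp}z|=s+t,\qquad|S|\ge s/2,\qquad\|\Phi P_S\|_{\rm op}^2\le2p.\tag{6}$$
Reveal $(z,\Phi)$ to the algorithm and condition on a value satisfying (6). Then $T$ is a uniform $t$-subset of $S$, $x=P_Tz$, and $\|g\|^2\le2p$. Only $B$ remains hidden.

To obtain densities, we replace $B$ by
$$B_\sigma=G+\frac{(g-GL-\sigma\xi)L^T}{\|L\|^2+\sigma^2},\qquad\xi\sim N(0,I_p),$$
and let $\sigma\to0$ at the end. Given $(x,L)$, this has the law of $G$ conditioned on $GL+\sigma\xi=g$. We drop the subscript $\sigma$. Under the *null law*, with expectation $\mathbb E_0$, the operator $B$ is standard Gaussian and independent of $(x,L)$.

Consider a deterministic algorithm making $Q$ calls to $B$ and $B^*$. Let $\mathcal V_j$ and $\mathcal W_j$ be the spans of the forward and adjoint queries up to step $j$. After orthonormalization and padding, each step has one of two forms.

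- *Forward:* submit a unit $v_j\perp\mathcal V_{j-1}$ and receive $f_j=P_{\mathcal W_{j-1}}^\perp Bv_j$.
- *Adjoint:* submit a unit $w_j\perp\mathcal W_{j-1}$ and receive $r_j=P^\perp_{\mathcal V_{j-1}}B^*w_j$.

The omitted components of the answers are already known. Put $\chi_j=\langle v_j,L\rangle$ and $b_j=\langle w_j,g\rangle$. A symbol attached to the other type of step is zero.

Time $j$ is *safe* if
$$\|P_{\mathcal V_j}L\|^2\le\beta\qquad\text{and}\qquad a_j:=\sum_{i\le j}b_i^2=\|P_{\mathcal W_j}g\|^2\le a.$$
Safety of time $j$ is decided by $(x,L)$ and the first $j-1$ answers. Let $\tau\le Q$ be the last safe time. Our goal is to show that $\tau=Q$ with high probability.

### B. Comparison with an additive model

Let $\Lambda_j$ be the likelihood ratio of the first $j$ answers, given $(x,L)$, with respect to the null law. We compare it with
$$\Lambda'_j(L)=\exp\big(\langle Y_j,L\rangle-a_j\|L\|^2/2\big),\qquad Y_j=\sum_{i\le j}b_ir_i.$$
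Under the null law each $r_i$ is conditionally standard Gaussian on a subspace. Hence
$$\mathbb E_0\Lambda'_j(X)\le1\quad\text{for every fixed matrix }X.\tag{7}$$
Tilting the prior by $\Lambda_j'$ leaves $L$ nearly orthogonal to every small subspace.

**Lemma 2** (Concentration under a weak tilt). *Let $\|Y\|_{\rm op}\le d\sqrt k/4$ and $0\le a'\le a$. Let $\widetilde\pi$ be the probability measure proportional to $e^{\langle Y,L\rangle-a'\|L\|^2/2}\,d\pi$. If $\dim\mathcal V\le Q$ and $u\ge C\sqrt{k/d}$, then*
$$\widetilde\pi(\|P_{\mathcal V}L\|>u)\le2\cdot5^Qe^{-cdu}.$$

Let $\mathcal U=\{UH^T:H\in\mathbb R^{d\times k}\}$. At an adjoint step $i$, let $h_i$ be the projection of $r_i$ onto
$$\mathcal U_i=\mathcal U\cap\mathcal V_{i-1}^\perp\cap\{r_l:l<i\}^\perp.$$
Time $j$ is *regular* if the following four conditions hold.

- **(R1)** All singular values of $U$ and $V$ lie in $[1/2,2]$.
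- **(R2)** $\|Y_j\|_{\rm op}\le d\sqrt k/4$.
- **(R3)** $\|h_i\|^2\ge dk/2$ at every adjoint step $i\le j$.
- **(R4)** $\Lambda_j\le e^{CQ}\Lambda'_j(L)\psi_j(L)$, where $\psi_j(L)=\prod_{i\le j\text{ adjoint}}\varphi_{\sigma^2}(\langle B^*w_i,L\rangle-b_i)$.

**Lemma 3** (Regularity). *For all sufficiently small $\sigma$, time $\tau$ is regular with probability $1-o(1)$.*

### C. Removing the exact constraints

The factor $\psi_j$ is unbounded as $\sigma\to0$. A small shift of $V$ removes it at a cost independent of $\sigma$.

**Lemma 4** (Thickening). *Let $j<Q$ and $0<\eta\le1$. Let $\mathcal E$ be a set of matrices determined by $x$ and the first $j$ answers, and let $\mathcal E^\eta$ be its closed neighborhood of radius $\eta\sqrt{2Q/(dk)}$. Then*
$$\Pr(\tau=j,\ j\text{ regular},\ L\in\mathcal E)\le(C/\eta)^Q\;\mathbb E_x\mathbb E_0\Big[\mathbf 1\{a_j\le a,\ \text{(R2)}\}\int_{\mathcal E^\eta}\Lambda'_j\,d\pi\Big].$$

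We apply Lemma 4 once to each way of becoming unsafe. Lemma 2 rules out a forward query that correlates with $L$. A second moment bound rules out adjoint queries that capture much of $g$.

## IV. A Matching Algorithm

Put $\mathcal H=\mathcal A^*\mathcal A-I$ and $\theta=1/2400$. Call a set $I$ of positions *admissible* if $|I|\le s$ and
$$\|P_I\mathcal HD\|\le\theta\|D\|\quad\text{for all }D\text{ of rank at most }2k.$$
Subsets of admissible sets are admissible. Admissibility of $I$ can be decided from the columns $\mathcal He_\omega$, $\omega\in I$, which cost two calls each.

**Lemma 5** (Random supports). *Let $\mathcal A$ satisfy $\mathrm{RIP}(k,s,\delta)$ with $\delta\le1/10$, $s\le n$ and $n\ge\delta^{-4}$. With probability at least $1-6/n$, a uniform $s$-subset $\Omega$ satisfies*
$$\|P_\Omega\mathcal HD\|\le C\sqrt\delta\,\|D\|\quad\text{for all }D\text{ of rank at most }2k.$$

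This bound is uniform in $D$ and loses no logarithm. It is in the spirit of Talagrand's theorem on random restrictions of operators [12]. Our proof uses sample compression [13] and a mirror descent potential.

For a set $S$ of positions, let $|Z|_S$ be the supremum of $\langle Z,X\rangle/\|X\|$ over all nonzero $X$ of two kinds: differences of two members of $\mathbb L_\mu$, and matrices supported on an admissible subset of $S$. This is a seminorm.

> **Algorithm 1**
>
> **Initialize:** $L_0=M_0=0$, $S_0=\emptyset$, $\rho_i=80\cdot2^{-i}\|y\|$.
>
> **For** $i=0,1,2,\dots$
> 1. Compute $R_i=\mathcal A^*(y-\mathcal A(L_i+M_i))$.
> 2. Choose a smallest set $J_i$, disjoint from $S_i$, such that $\|P_IR_i\|\le\rho_i/4$ for every $I$ of size at most $s$ disjoint from $S_i\cup J_i$.
> 3. Set $S_{i+1}=S_i\cup J_i$ and compute $\mathcal He_\omega$ for $\omega\in J_i$.
> 4. Choose $L_{i+1}\in\mathbb L_\mu$ and $M_{i+1}$ supported on an admissible subset of $S_{i+1}$ such that $|L_i+M_i+R_i-L_{i+1}-M_{i+1}|_{S_{i+1}}\le5\theta\rho_i$. Stop if no such pair exists.

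**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\mathcal A$ satisfy $\mathrm{RIP}(k,s,\delta_0)$, and let $\mu\ge1$, $\mu ks\le\delta_0n$ and $n\ge\delta_0^{-4}$. With probability at least $1-6/n$ over a uniform $s$-subset $\Omega$, Algorithm 1 achieves (1) within $6s+2\log_2(1/\epsilon)+16$ calls. This holds simultaneously for all $L^*\in\mathbb L_\mu$, all $M^*$ supported in $\Omega$, and all $\epsilon\in(0,1)$.*

**Corollary 1.** *Fix $\delta\le\delta_0$, assume (2) with $K_\delta$ large enough, and let $\mu=C\log n$ and $2^{-s}\le\epsilon\le c\delta$. Consider the Problem for operators satisfying $\mathrm{RIP}(k,s,\delta)$, matrices $L^*\in\mathbb L_\mu$, and arbitrary outliers on a uniformly random support. The worst-case number of calls needed to succeed with probability $2/3$ is $\Theta(s)$.*

Indeed, in Theorem 1 we have $\|L^*\|+\|M^*\|\le(C/\delta)\|L^*\|$. For $\epsilon\le c\delta$, condition (1) therefore forces a relative error below $0.99$ in $\widehat L$.

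## V. Conclusions

For fixed small isometry constants and in the range (2), separate rank and sparse isometries allow recovery from random outliers, but at a worst-case cost of $\Theta(s)$ calls. Dimension-free rates need a further hypothesis linking the two structures, such as a joint RIP of sufficient order or independence of a random operator from the signal. As in any guarantee that is uniform over $L^*$, our low rank part is allowed to depend on the operator. The sharp dependence on $\delta$, the range $s\gtrsim n$, and the running time when $\mathcal A$ is given explicitly are not settled here.

## VI. Appendix

We use standard Gaussian norm and net estimates, together with four published facts.

- **(F1)** [15] If $\Gamma$ is standard Gaussian with $p$ rows and $\mathcal X$ is a symmetric set of radius $\rho$ and Gaussian width $w$, then $\sup_{X\in\mathcal X}\big|\|\Gamma X\|-\sqrt p\|X\|\big|\le C(w+u\rho)$ with probability at least $1-2e^{-u^2}$.
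- **(F2)** [16], [17] If a probability measure on a convex body has density $e^{-\Psi}$ with $\nabla^2\Psi\succeq\kappa I$, then $\|f-\mathbb Ef\|_{L^m}\le C\sqrt{m/\kappa}\,\big\|\,\|\nabla f\|\,\big\|_{L^m}$ for Lipschitz $f$ and $m\ge2$.
- **(F3)** [18] Taking the strictly triangular part of a $Q\times Q$ matrix increases its operator norm by a factor at most $C\log Q$.
- **(F4)** [19] If $q_\omega\ge0$, $\sum_\omega q_\omega^2\le1$ and $T$ is a uniform subset of given size, then $\sum_{\omega\in T}q_\omega$ exceeds its mean by $u$ with probability at most $e^{-2u^2}$. This is Hoeffding's inequality for negatively associated variables.

### A. Proof of Lemma 1

With probability $1-o(1)$, (R1) holds and all rows of $U,V$ have squared norm at most $C(k+\log n)/n$. This gives rank $k$, $L\in\mathbb L_{C\log n}$ and $\|L\|_\infty\le C\sqrt k\log n/n$.

Before conditioning, $\|L\|^2=\operatorname{tr}(U^TUV^TV)/k$ has mean $1$ and variance at most $C/(dk)$. By Chebyshev's inequality, with probability $1-o(1)$,
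$$(\|L\|^2-1)^2\le Q/(dk).\tag{8}$$
Some row or column contains $l$ elements of $T$ with probability at most $2n\binom tl(2/n)^l\le2t\,2^l/l!$. Taking $l=\lceil\log t\rceil$ and applying the Schur test gives $\|x\|_{\rm op}\le\log t/\sqrt t$ with probability $1-o(1)$.

By (4), $\mathcal A=p^{-1/2}\Gamma\mathcal J$, where $\mathcal JX=X+\langle L,X\rangle(x-L)/\|L\|^2$. Since $x\perp L$ and $\|x\|=1$,
$$\|\mathcal JX\|^2-\|X\|^2=\frac{2\langle L,X\rangle\langle x,X\rangle}{\|L\|^2}+\frac{(1-\|L\|^2)\langle L,X\rangle^2}{\|L\|^4}.\tag{9}$$
Let $\mathcal X$ consist of the $4s$-sparse matrices of norm at most one, and the sums $D+N$ in (5) with $\|D\|+\|N\|\le1$. For the first kind, $|\langle L,X\rangle|\le2\sqrt s\|L\|_\infty=o(1)$. For the second,
$$|\langle x,X\rangle|\le2\sqrt k\|x\|_{\rm op}+\delta/10=\delta/10+o(1).$$
Thus (9) is at most $\delta/5+o(1)$ in absolute value on $\mathcal X$.

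The set $\mathcal J\mathcal X$ is independent of $\Gamma$. It has radius at most $2$ and width at most $C(\sqrt{kn}+\sqrt{s\log n})\le C\sqrt{kn}$. By (F1) with $u=\sqrt n$, and for $C_0$ large, $\big|\|\mathcal AX\|^2-\|\mathcal JX\|^2\big|\le\delta/2$ on $\mathcal X$ with probability $1-o(1)$. This proves sparse-RIP and (5). Rank-RIP is (5) with $N=0$. ∎

### B. Proof of Lemma 2

On the convex body $\|U\|_{\rm op},\|V\|_{\rm op}\le3$, the potential of $\widetilde\pi$ is, up to a constant,
$$\Psi=\tfrac d2(\|U\|^2+\|V\|^2)-\langle Y,L\rangle+\tfrac{a'}2\|L\|^2.$$
Along a unit direction $(U',V')$ we have $L''=2U'V'^T/\sqrt k$, so $\|L''\|_*\le1/\sqrt k$. Also $\|L\|_{\rm op}\le9/\sqrt k$. For $c_0\le1/36$,
$$\Psi''=d-\langle Y,L''\rangle+a'\big(\|L'\|^2+\langle L,L''\rangle\big)\ge d-\frac d4-\frac{9a'}k\ge\frac d2.$$
So (F2) applies with $\kappa=d/2$.

The symmetry $(U,V)\mapsto(-U,-V)$ gives $\mathbb EU=\mathbb EV=0$. Applying (F2) to linear functions, for every fixed matrix $X$ with $d$ columns,
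$$\mathbb E\|XU\|^2,\ \mathbb E\|XV\|^2\le Ck\|X\|^2/d.\tag{10}$$
Let $(\bar U,\bar V)$ be an independent copy. By Cauchy–Schwarz, (10) and $\|\bar U\|^2,\|\bar V\|^2\le9k$,
$$\|\mathbb EL\|^2=\tfrac1k\,\mathbb E\langle\bar U^TU,\bar V^TV\rangle\le Ck/d.$$

Now fix a unit matrix $X$ and let $f=\langle X,L\rangle$. Then $\|\nabla f\|^2=(\|XV\|^2+\|X^TU\|^2)/k$. The functions $\|XV\|$ and $\|X^TU\|$ are 1-Lipschitz, so (F2) and (10) bound their $L^m$ norms by $C\sqrt{(k+m)/d}$. A second use of (F2), an iteration familiar from [20], gives
$$\|f-\mathbb Ef\|_{L^m}\le C\sqrt{\frac md}\sqrt{\frac{k+m}{kd}}\le\frac{Cm}d.$$
For $u\ge C\sqrt{k/d}$ we have $|\mathbb Ef|\le u/4$, and hence $\widetilde\pi(f>u/2)\le2e^{-cdu}$. A union bound over a $1/2$-net of the unit sphere of $\mathcal V$ finishes the proof. ∎

### C. Proof of Lemma 3

Condition on $x$ and on factors satisfying (R1) and (8), and take $\sigma^2\le\beta$. Define
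$$\ell_j=P^\perp_{\mathcal V_j}L,\qquad\nu_j=\|\ell_j\|^2+\sigma^2,\qquad\zeta_j=P^\perp_{\mathcal W_j}\Big(g-\sum_{i\le j}\chi_if_i\Big),\qquad\tilde b_j=\langle w_j,\zeta_{j-1}\rangle.$$
At safe times, (8) and $a\beta\le Q$ give
$$\nu_j\in[1/2,2],\qquad a(\nu_j-1)^2\le CQ,\qquad\|L\|^2-\nu_j\le\beta.\tag{11}$$

**Conditional laws.** The density of $B$ relative to the null law is $\varphi_{\sigma^2}(BL-g)/\varphi_{\nu_0}(g)$. Under the null law, given $j$ answers, $P^\perp_{\mathcal W_j}BP^\perp_{\mathcal V_j}$ is still standard Gaussian. This follows by induction from rotation invariance. Integrating out that block gives
$$\Lambda_j=\psi_j(L)\,\varphi_{\nu_j}(\zeta_j)/\varphi_{\nu_0}(g),$$
where $\varphi_{\nu_j}$ is taken on $\mathcal W_j^\perp$. Write $\lambda_j=\Lambda_j/\Lambda_{j-1}$ and $\nu=\nu_{j-1}$.

At a forward step, $\lambda_j=\varphi_{\nu-\chi_j^2}(\zeta_{j-1}-\chi_jf_j)/\varphi_\nu(\zeta_{j-1})$. Given the past, therefore,
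$$f_j\sim N\big(\chi_j\zeta_{j-1}/\nu,\ (1-\chi_j^2/\nu)I\big)\quad\text{on }\mathcal W_{j-1}^\perp.$$
At an adjoint step, put $\varrho_j=\langle w_j,BL-g\rangle=\langle r_j,L\rangle-\tilde b_j$. Then $\lambda_j=\varphi_{\sigma^2}(\varrho_j)/\varphi_\nu(\tilde b_j)$, and
$$r_j\sim N\big(\tilde b_j\ell_{j-1}/\nu,\ I-\ell_{j-1}\ell_{j-1}^T/\nu\big)\quad\text{on }\mathcal V_{j-1}^\perp.$$
Each answer is thus a predictable mean plus Gaussian noise with covariance at most $I$. The event $\{j\le\tau\}$ is predictable too. All sums and products below run over $j\le\tau$.

**Forward steps.** Let $F$ be the matrix with columns $f_j$. Each fixed bilinear form of its noise part in unit vectors is 1-subgaussian. Since $Q\le p$, a net argument bounds the operator norm of the noise part by $C\sqrt p$ with probability $1-e^{-p}$.

The mean part has norm at most $2\sqrt\beta\max_j\|\zeta_{j-1}\|$, and $\|\zeta_j\|\le\sqrt{2p}+\sqrt\beta\|F\|_{\rm op}$. Since $\beta=o(1)$, these inequalities give
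$$\|F\|_{\rm op}\le C\sqrt p,\qquad\max_j\|\zeta_j\|\le C\sqrt p.\tag{12}$$

At a forward step let $\kappa_j=\mathbb E[\lambda_j\mid\text{past}]=\mathbb E_0[\lambda_j^2\mid\text{past}]$. Gaussian integration gives
$$\kappa_j\le(1-\chi_j^4/\nu^2)^{-p/2}\exp\big(\chi_j^2\|\zeta_{j-1}\|^2/\nu^2\big),$$
which is at most $e^{Cp\chi_j^2}$ on (12). The product of $\lambda_j/\kappa_j$ over forward steps has mean one. By Markov's inequality, outside an event of probability $e^{-Q}$,
$$\prod_{\text{forward}}\lambda_j\le e^{Q+Cp\beta}\le e^{CQ}.\tag{13}$$

**Adjoint steps.** We have $b_j-\tilde b_j=\sum_{i<j}\langle w_j,f_i\rangle\chi_i$. By (F3) and (12),
$$\|b-\tilde b\|\le C\log Q\,\sqrt{p\beta}=C\sqrt Q.\tag{14}$$
The adjoint ratio factors as
$$\lambda_j=\varphi_{\sigma^2}(\varrho_j)\,e^{b_j\langle r_j,L\rangle-b_j^2\|L\|^2/2}\,\sqrt{2\pi\nu}\,\exp\Big(\frac{(\tilde b_j-\nu b_j)^2}{2\nu}+\frac{b_j^2(\|L\|^2-\nu)}2-b_j\varrho_j\Big).$$
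As $\sigma\to0$, $\|BL-g\|\le a^{-1/2}$ with probability tending to one, and then $|\sum_jb_j\varrho_j|\le1$. By (11) and (14), the last exponents sum to at most $CQ$. Together with (13), this proves (R4).

For (R2), split $Y_\tau=\sum_jb_jr_j$ into noise and mean. Each fixed bilinear form of the noise in unit vectors is subgaussian with variance proxy $a$. So the noise has operator norm at most $C\sqrt{ad}$ with probability $1-e^{-d}$.

Since $\|\ell_j\|_{\rm op}\le\|L\|_{\rm op}+\sqrt\beta\le5/\sqrt k$, the mean has operator norm at most $10\|b\|\|\tilde b\|/\sqrt k\le Ca/\sqrt k$. The total is at most $C(\sqrt{c_0}+c_0)d\sqrt k$, which is at most $d\sqrt k/4$ for small $c_0$.

For (R3), note that $\mathcal U_j\cap\ell_{j-1}^\perp$ has dimension at least $dk-Q$. The projection of $r_j$ onto this subspace is conditionally standard Gaussian. Hence (R3) fails with probability at most $Qe^{-cdk}$. ∎

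### D. Proof of Lemma 4

The probability in question is the null expectation of $\Lambda_j$ times the indicator of the event. Bound $\Lambda_j$ by (R4). Then fix $x$, the answers and $U$, subject to $a_j\le a$, (R2), (R3) and the condition on $U$ in (R1). These conditions do not involve $V$. It remains to bound
$$\mathcal I=\int_{\|V\|_{\rm op}\le2}\mathbf 1_{\mathcal E}(L)\,W(V)\,\psi_j(L)\,dV,\qquad W(V)=e^{-d\|V\|^2/2}\Lambda'_j(L).$$

Let $i<l$ be adjoint steps. Since $h_l\in\mathcal U_l\subset\mathcal U_i$, we have $\langle h_i,h_l\rangle=\langle r_i,h_l\rangle=0$. Since $B^*w_i\in r_i+\mathcal V_{i-1}$, we also have
$$\langle B^*w_i,h_l\rangle=0,\qquad\langle B^*w_i,h_i\rangle=\|h_i\|^2.\tag{15}$$

For the adjoint steps $i\le j$, draw independent $u_i$ uniformly from $[-\eta,\eta]$, and set
$$\Delta=\sum_iu_i\frac{h_i}{\|h_i\|^2}=\frac{UH^T}{\sqrt k}.$$
Replacing $V$ by $V+H$ replaces $L$ by $L+\Delta$. By (R3) and (R1),
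$$\|\Delta\|^2\le2\eta^2Q/(dk),\qquad\|H\|^2\le4k\|\Delta\|^2\le8Q/d\le1.$$
Because $\log W$ is quadratic,
$$W(V+H)\,W(V-H)=W(V)^2e^{-d\|H\|^2-a_j\|\Delta\|^2}\ge W(V)^2e^{-10Q}.$$
The law of $u$ is symmetric, so the arithmetic-geometric mean inequality gives $W(V)\le e^{5Q}\,\mathbb E_uW(V+H)$. Insert this bound and translate the integration variable by $H$:
$$\mathcal I\le e^{5Q}\int_{\|V\|_{\rm op}\le3}\mathbf 1_{\mathcal E^\eta}(L)\,W(V)\;\mathbb E_u\psi_j(L-\Delta)\,dV.$$
By (15), the map $u\mapsto(\langle B^*w_i,\Delta\rangle)_i$ is triangular with unit diagonal. Each $\varphi_{\sigma^2}$ integrates to one, so $\mathbb E_u\psi_j(L-\Delta)\le\eta^{-Q}$. Integrating over $U$, the answers and $x$ proves the lemma. ∎

### E. Proof of Theorem 1

Let $\Xi_j=\int\Lambda'_j\,d\pi$. By (7), $\mathbb E_0\Xi_j\le1$. Fix $j<Q$. If $\tau=j$, then step $j+1$ violates one of the two safety conditions.

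**A forward violation.** Apply Lemma 4 with $\eta=1/Q$ and $\mathcal E=\{X:\|P_{\mathcal V_{j+1}}X\|^2>\beta\}$. The neighborhood radius is at most $\sqrt\beta/2$. By (3), we have $\sqrt\beta/2\ge C\sqrt{k/d}$ and $Q\log Q=o(d\sqrt\beta)$. Lemma 2 therefore bounds the probability of this violation, with $\tau=j$ regular, by
$$(CQ)^Qe^{-cd\sqrt\beta}\,\mathbb E_x\mathbb E_0\Xi_j\le e^{-Q}.$$

**An adjoint violation.** Apply Lemma 4 with $\eta=1$. Take $\mathcal E$ to be the whole space if $a_{j+1}>a$, and empty otherwise. Cauchy–Schwarz bounds the corresponding probability by
$$C^Q\Big(\mathbb E_x\mathbb E_0\big[\mathbf 1\{a_j\le a\}\,\Xi_j^2\big]\Big)^{1/2}\Big(\mathbb E_0\Pr_x\big(\|P_{\mathcal W_Q}g\|^2>a\big)\Big)^{1/2}.\tag{16}$$

For independent $L,\bar L\sim\pi$ we have $\Lambda'_j(L)\Lambda'_j(\bar L)=\Lambda'_j(L+\bar L)\,e^{a_j\langle L,\bar L\rangle}$. By (7), the first expectation in (16) is at most $\mathbb Ee^{a|\langle L,\bar L\rangle|}$. Fix $\bar L$, with singular values $\bar\sigma_i\le9/\sqrt k$. For unconditioned Gaussian factors,
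$$\mathbb Ee^{\pm a\langle L,\bar L\rangle}=\prod_{i\le k}\Big(1-\frac{a^2\bar\sigma_i^2}{kd^2}\Big)^{-k/2}\le2^{k^2/2}.$$
The conditioning and the absolute value each cost a factor at most $2$. The first expectation is therefore at most $e^Q$.

Under the null law, $\mathcal W_Q$ is independent of $x$. For a unit vector $w$, let $q_\omega=|\langle w,\Phi e_\omega\rangle|/\sqrt{2p}$ for $\omega\in S$. By (6), $\sum_\omega q_\omega^2\le1$. Moreover,
$$|\langle w,g\rangle|\le\sqrt{2p/t}\sum_{\omega\in T}q_\omega,\qquad\mathbb E\sum_{\omega\in T}q_\omega\le\frac t{\sqrt{|S|}}\le\sqrt{\alpha t/32}.$$
By (F4), $|\langle w,g\rangle|>\sqrt a/2$ with probability at most $e^{-\alpha t/16}$. A $1/2$-net of the unit sphere of $\mathcal W_Q$ bounds the second expectation in (16) by $5^Qe^{-\alpha t/16}$. For small $c_1$, (16) is thus at most $e^{-Q}$.

Summing over $j$ and using Lemma 3, we obtain for all small $\sigma$
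$$\Pr(\tau<Q)\le2Qe^{-Q}+o(1)=o(1).\tag{17}$$

**Return to the exact problem.** Take an algorithm making $q\le c\delta^4s$ calls and fix its random seed. Insert dummy calls so that forward and adjoint calls alternate. Each query, and the output, is a measurable function of $y$ and the earlier answers. By the Lusin and Tietze theorems, we may replace these functions by continuous ones while changing the run on the exact instance (4) with arbitrarily small probability.

Run the continuous algorithm with $B_\sigma$ in place of $B$, and with $y$ the corresponding image of $z$. Computing $y$ takes one call to $B_\sigma$, and each call to $\mathcal A$ or $\mathcal A^*$ takes one more. Append $P_{\mathcal R}\widehat L$ as a last forward query. The total is at most $2q+2\le Q$.

If $\tau=Q$, then $|\langle\widehat L,L\rangle|\le\sqrt\beta\|\widehat L\|$, and so $\|\widehat L-L\|^2\ge\|L\|^2-\beta$. By (6), (8) and (17), the event $\|\widehat L-L\|<0.99\|L\|$ has probability $o(1)$ for small $\sigma$.

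As $\sigma\to0$, $B_\sigma\to B$ pointwise, so the output converges. The event is defined by a strict inequality, and Fatou's lemma gives the same bound for the exact instance.

Finally, average over the seed. Since $M^*$ is independent of $(\mathcal A,L)$, some pair satisfying Lemma 1 has conditional success probability at most $0.1$. Also $\|M^*\|=\sqrt{s/t}\le C/\delta$. ∎

### F. Proof of Lemma 5

By polarization,
$$|\langle\mathcal HX,X'\rangle|\le\delta\|X\|\|X'\|\tag{18}$$
if $X,X'$ both have rank at most $2k$, or are both $2s$-sparse. Let $m=\lfloor1/\delta\rfloor$ and $\bar k=2km$. Splitting into $m$ orthogonal pieces shows that $\|\mathcal AX\|^2\le2\|X\|^2$ when $X$ has rank at most $\bar k$ or is $2sm$-sparse. Consequently,
$$\|\mathcal HM\|_{(\bar k)}\le3\|M\|\quad\text{for }2sm\text{-sparse }M,\qquad\|\mathcal He_\omega\|_{(2\bar k)}\le\delta\sqrt{2m}\le\sqrt{2\delta}.\tag{19}$$
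The second bound uses (18) and the fact that $e_\omega$ has rank one.

**A potential.** Let $M$ be $s$-sparse with $\|M\|\le1$. Let $\mathcal T(M)$ be the result of soft-thresholding the singular values of $\mathcal HM$ at $\lambda=3/\sqrt{\bar k}$. By (19), it has rank at most $\bar k$. It is the maximizer in
$$\tfrac12\|\mathcal T(M)\|^2=\max_X\Big\{\langle\mathcal HM,X\rangle-\lambda\|X\|_*-\tfrac12\|X\|^2\Big\}.$$
Suppose $M'=M+\gamma e_\omega$ is also $s$-sparse with norm at most one, and put $E=\mathcal T(M')-\mathcal T(M)$. Strong concavity gives
$$\tfrac12\|\mathcal T(M')\|^2\le\tfrac12\|\mathcal T(M)\|^2-\tfrac12\|E\|^2+\gamma\langle\mathcal He_\omega,\mathcal T(M)+E\rangle.$$
Since $E$ has rank at most $2\bar k$, (19) yields
$$\tfrac12\|\mathcal T(M')\|^2\le\tfrac12\|\mathcal T(M)\|^2+\gamma\,(\mathcal H\mathcal T(M))_\omega+\delta\gamma^2.\tag{20}$$

**The random event.** For $1\le l\le s/13$, put $n_l=m\min(l^2,s)$. Let $\Sigma_l(M)$ be the positions of the $n_l$ entries of $\mathcal H\mathcal T(M)$ that are largest in magnitude, with ties broken by a fixed rule. By (19) and duality, every other entry has magnitude at most $3\|\mathcal T(M)\|/\sqrt{n_l}$.

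Consider all $M$ supported in $\Omega$ that have fewer than $l$ nonzero entries, values in $\frac1n\mathbb Z$, and norm at most one. We claim that, with probability at least $1-6/n$, for every $l$ and every such $M$,
$$|\Sigma_l(M)\cap(\Omega\setminus\operatorname{supp}M)|<12l.\tag{21}$$

List $\Omega$ in random order. There are at most $(3n^2)^l$ ways to choose the list indices and the values of $M$. Fix one choice and condition on the positions at those indices, which determine $\Sigma_l(M)$. Then (21) fails with probability at most
$$\binom s{12l}\Big(\frac{2n_l}{n^2}\Big)^{12l}\le\Big(\frac{s\,n_l}{l\,n^2}\Big)^{12l}\le\Big(\frac m{\sqrt n}\Big)^{12l}\le n^{-3l}.$$
Here we used $n_l/l\le m\sqrt s$, $s\le n$ and $n\ge m^4$. The claim follows from $\sum_{l\ge1}(3/n)^l\le6/n$.

**Compression.** Assume (21), and fix a unit matrix $D$ of rank at most $2k$. Let $m_1\ge\dots\ge m_s$ be the magnitudes of the entries of $\mathcal HD$ on $\Omega$. By (18), $m_1\le\delta$. With $A^2=\sum_{l\le s/13}m_{13l}^2$, we get
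$$\|P_\Omega\mathcal HD\|^2\le12\delta^2+13A^2.$$
It suffices to prove $A\le C\sqrt\delta$, and we may assume $A>0$.

Start from $M^{(0)}=0$. At step $l$, choose $\omega_l$ among the positions of $m_1,\dots,m_{13l}$, outside both $\operatorname{supp}M^{(l-1)}$ and $\Sigma_l(M^{(l-1)})$. This is possible by (21). Let $\gamma_l$ have the sign of $(\mathcal HD)_{\omega_l}$, and magnitude $m_{13l}/A$ rounded down to a multiple of $1/n$. Set $M^{(l)}=M^{(l-1)}+\gamma_le_{\omega_l}$.

Then $\sum_l\gamma_l^2\le1$, and the final matrix $M$ satisfies
$$\langle\mathcal HM,D\rangle\ge\sum_l|\gamma_l|m_{13l}\ge A-A\sqrt s/n\ge A/2.$$
Let $\Theta=\max_l\|\mathcal T(M^{(l)})\|$. Summing (20) and using $\sum_l1/n_l\le2/m$ gives
$$\Theta^2/2\le3\Theta\sqrt{2/m}+\delta,$$
so $\Theta\le C\sqrt\delta$. Finally, $\|\mathcal HM-\mathcal T(M)\|_{\rm op}\le\lambda$, whence
$$A/2\le\langle\mathcal HM,D\rangle\le\Theta+\lambda\sqrt{2k}\le C\sqrt\delta.\qquad∎$$

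### G. Proof of Theorem 2

Choose $\delta_0\le\theta^2/8$ small enough that the conclusion of Lemma 5 makes $\Omega$ admissible. Assume that this event occurs.

**Incoherence.** Differences of incoherent matrices are spread out (compare [14]). Let $D=L-L'$ with $L,L'\in\mathbb L_\mu$. Let $P$ be the column space projector of $L$ and $P'$ the row space projector of $L'$. Then $D=PD+(I-P)DP'$, so $\|D\|_\infty\le2\sqrt{\mu k/n}\,\|D\|$. Hence
$$|\langle D,N\rangle|\le\theta\|D\|\|N\|\quad\text{for every }2s\text{-sparse }N.\tag{22}$$

**The invariant.** Write $D_i=L^*-L_i$, $N_i=P_{S_i}M^*-M_i$ and $O_i=P_{S_i}^\perp M^*$. We prove by induction that
$$\|O_i\|\le\rho_i,\qquad\|D_i\|+\|N_i\|\le\rho_i/40.\tag{23}$$
By RIP, admissibility and (22), $\|y\|^2\ge(1-3\theta)(\|L^*\|^2+\|M^*\|^2)$. This gives (23) for $i=0$.

Assume (23) at step $i$. Since $R_i=\mathcal A^*\mathcal A(D_i+N_i)+O_i+\mathcal HO_i$, every set $I$ with $|I|\le s$ satisfies
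$$\|P_I(R_i-O_i)\|\le(1+\delta_0)\rho_i/40+\delta_0\rho_i\le\rho_i/8.\tag{24}$$
Taking $I=\Omega\setminus S_{i+1}$ and using Step 2 gives $\|O_{i+1}\|\le3\rho_i/8\le\rho_{i+1}$.

Next put $S=S_{i+1}$ and $N=M^*-M_i$. Then
$$L_i+M_i+R_i-L^*-P_SM^*=\mathcal H(D_i+N)+O_{i+1}.$$
The matrix $N$ is supported on two admissible sets, and $\|D_i\|+\|N\|\le2\rho_i$. By (18) and admissibility, $|\mathcal H(D_i+N)|_S\le4\theta\rho_i$. By (22), $|O_{i+1}|_S\le\theta\rho_i$. Thus $(L^*,P_SM^*)$ is feasible in Step 4.

Whichever feasible pair is chosen, $E=D_{i+1}+N_{i+1}$ satisfies $|E|_S\le10\theta\rho_i$. Put $e=\|D_{i+1}\|+\|N_{i+1}\|$. The matrix $N_{i+1}$ is supported on two admissible subsets of $S$, so (22) gives
$$\tfrac{1-\theta}2\,e^2\le\|E\|^2=\langle E,D_{i+1}\rangle+\langle E,N_{i+1}\rangle\le\sqrt2\,|E|_S\,e.$$
Therefore $e\le30\theta\rho_i=\rho_{i+1}/40$, which completes the induction.

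**Counting calls.** Let $J=\Omega\cap(S_{i+3}\setminus S_i)$. If $|I|\le s$ and $I$ is disjoint from $S_i\cup J$, then $\|P_IO_i\|\le\|O_{i+3}\|\le\rho_i/8$. By (24), $\|P_IR_i\|\le\rho_i/4$. So $J$ is a candidate in Step 2, and minimality gives
$$|J_i|\le|\Omega\cap(S_{i+3}\setminus S_i)|.$$
Each element of $\Omega$ is counted for at most three values of $i$. Hence $\sum_i|J_i|\le3s$, and Step 3 uses at most $6s$ calls in total.

By (23), the error after $i$ rounds is at most $(41/40)\rho_i\le2^{7-i}(\|L^*\|+\|M^*\|)$. So $\lceil\log_2(1/\epsilon)\rceil+7$ rounds suffice. Step 1 uses two calls per round, which gives the stated total. ∎

## References

[1] A. Kyrillidis and V. Cevher, "Matrix ALPS: Accelerated low rank and sparse matrix reconstruction," arXiv:1203.3864, 2012.

[2] A. Waters, A. Sankaranarayanan and R. Baraniuk, "SpaRCS: Recovering low-rank and sparse matrices from compressive measurements," *NIPS*, 2011.

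[3] T. Blumensath and M. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[4] P. Jain, R. Meka and I. Dhillon, "Guaranteed rank minimization via singular value projection," *NIPS*, 2010.

[5] E. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[6] J. Wright, A. Ganesh, K. Min and Y. Ma, "Compressive principal component pursuit," arXiv:1202.4596, 2012.

[7] X. Zhang, L. Wang and Q. Gu, "A unified framework for low-rank plus sparse matrix recovery," arXiv:1702.06525, 2017.

[8] J. Tanner and S. Vary, "Compressed sensing of low-rank plus sparse matrices," arXiv:2007.09457, 2020.

[9] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," arXiv:1804.01221, 2018.

[10] A. Montanari and E. Richard, "A statistical model for tensor PCA," *NIPS*, 2014.

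[11] "Optimal observation time and query complexity for spherical tensor PCA," arXiv:2612.43030.

[12] M. Talagrand, "Sections of smooth convex bodies via majorizing measures," *Acta Math.*, 1995.

[13] N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, 1986.

[14] J. Chai and J. Fan, "Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel," preprint, 2024.

[15] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," *Geometric Aspects of Functional Analysis*, 2017.

[16] D. Bakry and M. Émery, "Diffusions hypercontractives," *Séminaire de Probabilités XIX*, 1985.

[17] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, 1994.

[18] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, 1970.

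[19] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.

[20] R. Adamczak and P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probab. Theory Related Fields*, 2015.
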